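# PathAFL: Minimax-Optimal Secure Asynchronous Federated Learning without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous federated learning (FL) lets clients upload at their own pace, which makes poisoned updates hard to recognize. Gao et al. proved a non-convex convergence theorem for their defense SecureAFL. It needs smooth losses, bounded updates and accurate estimates of missing updates. Its error floor contains the full heterogeneity, the gradient noise and the estimation error. We introduce PathAFL, which needs none of these three assumptions. With $b$ Byzantine clients among $n$ and heterogeneity $\zeta^2$, it finds a Goldstein stationary point of a nonsmooth, non-convex objective up to a squared error floor of order $(b/n)\zeta^2$. The Byzantine fraction enters its round complexity only through one additive term. Matching lower bounds show that the floor and the round complexity are optimal up to constants, with no logarithmic gap.

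## 1 Introduction

In FL, a server trains a model from updates that clients compute on private data. An asynchronous server receives these updates one at a time. Some are stale, and some come from Byzantine clients, which may send arbitrary vectors.

Gao et al. [1] defend this setting by filtering each upload, estimating the missing updates and taking a median. Let $F$ be the benign objective and $\Delta$ its initial gap. For $L$-smooth losses and stepsize $\eta\le 1/(4L)$, their Theorem 1 states

$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(w^t)\|^2\le\frac{4\Delta}{\eta T}+4C_{\rm med}\big(\zeta^2+\varepsilon_{\rm est}^2+\sigma^2+L^2\eta^2\tau_{\max}^2G^2\big).\tag{1}$$

Here $\sigma^2$ is the noise variance and $\tau_{\max}$ is the largest delay. The estimation error $\varepsilon_{\rm est}$ and the update bound $G$ are assumed.

Smoothness is central to this analysis, because it makes an old gradient informative about a new one. Momentum-based defenses rely on it for the same reason. It fails for hinge losses and for ReLU networks, including those trained in [1].

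PathAFL makes no attempt to estimate individual gradients accurately. It compares the clients' reports over a whole short path, and it learns from these comparisons how to weight clients on the next path. Our contributions are the following.

- We extend the guarantee to nonsmooth objectives, drop the assumptions on $\varepsilon_{\rm est}$ and $G$, and lower the floor to $O((b/n)\zeta^2)$ (Theorem 1). To our knowledge, this is the first Goldstein-stationarity rate under Byzantine attacks, even for synchronous FL.
- We keep the attack-free variance $\sigma^2/n$ in the leading term, for every Byzantine fraction bounded away from $1/2$.
- We show that no server algorithm improves the floor or the round complexity by more than a constant factor (Theorem 2).

**Table 1: Key notation.**

| Notation | Definition |
|---|---|
| $\mathcal H,\ \mathcal B$ | Benign and Byzantine clients |
| $b,\ \delta=b/n$ | Bounds on the Byzantine count and fraction |
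| $\tau=\tau_{\max}+1$ | Bound on benign response time, in rounds |
| $\rho,\ \omega$ | Stationarity radius, and gradient variation at that radius |
| $K,\ M$ | Number of epochs, and steps per epoch |

## 2 Preliminaries and Related Work

**Notations:** Norms are Euclidean. The symbols $\lesssim$, $O(\cdot)$ and $C$ hide factors that depend only on the constant $\gamma$ of Assumption 3. For locally Lipschitz $F$ with Clarke subdifferential $\partial F$, Goldstein's stationarity measure [2] is

$$\|\nabla F(w)\|_\rho=\min\Big\{\|g\|:g\in\operatorname{conv}\textstyle\bigcup_{\|v-w\|\le\rho}\partial F(v)\Big\}.$$

### 2.1 Asynchronous FL

The objective is $F=|\mathcal H|^{-1}\sum_{j\in\mathcal H}f_j$ on $\mathbb R^d$. All clients start with $w^0$. In each round, one client uploads a vector and the server replies to that client with a model. A benign upload is a stochastic gradient at the model that the client last received.

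### 2.2 Robust Aggregation in Synchronous FL

For smooth losses, the optimal floor has order $\delta\zeta^2$ [3, 4]. Shi et al. [5] obtain a leading complexity of $L\Delta(\delta+1/n)\sigma^2/\varepsilon^4$. Their matching lower bound applies to methods that see updates only through a given aggregator.

Alistarh et al. [6] test running sums of gradients and of inner products against medians, for convex losses and homogeneous data. Our filter builds on their idea. Our weights use sum-of-squares relaxations from robust statistics [7, 8] and Christiano's log-determinant regularizer [9].

### 2.3 Existing Defenses for Asynchronous FL

BASGD [10] aggregates buffers, and Dahan and Levy [11] use weighted aggregation for convex problems. DeMoA [12] caches momenta and reaches the floor $O(\delta\zeta^2)$ under random participation. Throttle [13] down-weights frequent senders. Its analysis assumes homogeneous data and bounded gradients, and leaves a floor containing $\delta\sigma^2$.

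### 2.4 Nonsmooth Non-Convex Optimization

Zhang et al. [14] gave the first finite-time Goldstein guarantees. Cutkosky et al. [15] obtained the stochastic rate $\rho^{-1}\varepsilon^{-3}$ by their online-to-non-convex conversion, which is our inner loop. Kornowski [16] proved a lower bound of this order for sequential exact-gradient queries. Our function class is due to Diakonikolas and Guzmán [17]. None of these works considers Byzantine clients.

### 2.5 Limitations of Existing Defenses

All the non-convex defenses above assume smoothness. One could feed robustly aggregated minibatches to the conversion of [15]. The standard bias bound then asks for $\delta\sigma^2/\varepsilon^2$ samples at each step, which gives order $\rho^{-1}\varepsilon^{-5}$ in total. Theorem 1 pays $\delta\sigma^2/\varepsilon^2$ only once.

## 3 Threat Model

**Attacker's goal and knowledge:** The attacker controls a fixed set $\mathcal B$ and tries to prevent convergence. It knows the losses, the algorithm and the whole history. It also chooses the order of uploads, subject to Assumptions 4 and 5.

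**Defender's goal and knowledge:** The server seeks $\hat w$ with small $\|\nabla F(\hat w)\|_\rho$. It knows the bounds $b,\tau,\Delta,\omega,\sigma$. It does not know $\zeta$ and has no trusted data.

## 4 The PathAFL Algorithm

### 4.1 Overview

A *sweep* at $w$ consists of $2\tau$ rounds in which the server replies to every upload with $w$. It records each client's second upload in the sweep, or zero if there is none. Every benign client thus supplies a stochastic gradient at $w$, and no client waits.

A *trial* at accuracy $\varepsilon$ has $K$ epochs of $M$ sweeps, followed by a validation. Its parameters are

$$M=\Big\lceil36+\frac{\omega^2+\sigma^2/n}{\varepsilon^2}\Big\rceil,\qquad K=\Big\lceil\frac{\Delta}{\rho\varepsilon}+\frac{\delta\sigma^2}{M\varepsilon^2}\Big\rceil,$$

$$\eta=\frac{\rho}{2M},\qquad\lambda=\frac{C_1K\varepsilon}{\delta},\qquad\Theta=C_2\varepsilon^2,\qquad\alpha=\frac K{128}.$$

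The constants $C_1,C_2$ and $C_3$ (used below) are at least 1 and are chosen sufficiently large, in that order.

An epoch starts from an anchor $x_0$. At step $t$, the server holds a direction $a_t$ with $\|a_t\|\le1$. It draws $s_t$ uniformly from $[0,1]$ and $u_t$ uniformly from the unit ball, and sets

$$x_t=x_{t-1}+\eta a_t,\qquad w_t=x_{t-1}+\eta(s_ta_t+u_t).$$

A sweep at $w_t$ returns vectors $y_{j,t}$. All the points $w_t$ lie within $\rho$ of $x_0$ and of each other. We omit the epoch index $k$ when it is clear.

### 4.2 Local Model Updates Filtering

Let $e_1,\dots,e_M$ be the standard basis of $\mathbb R^M$. Define the running *summary* $Z_{j,t}$ of client $j$ by

$$\Phi_ty=\tfrac1M\big(y,\ \langle y,a_t\rangle,\ e_t\otimes y\big),\qquad Z_{j,t}=\sum_{s\le t}\Phi_sy_{j,s}.$$

Its three parts record the average gradient, the change in loss and the individual gradients that the client reports.

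Let $z_t$ minimize $\sum_j\|z-Z_{j,t}\|$ over $z\in\{Z_{1,t},\dots,Z_{n,t}\}$. The active set is

$$\mathcal A_t=\{j:\|Z_{j,s}-z_s\|\le\lambda\text{ for all }s\le t\}.$$

Let $\nu_t$ be the mean of $y_{j,t}$ over $\mathcal A_t$, or zero if that set is empty. The filtered update is $\tilde y_{j,t}=y_{j,t}$ for $j\in\mathcal A_t$ and $\tilde y_{j,t}=\nu_t$ otherwise. Put $\tilde Z_j=\sum_t\Phi_t\tilde y_{j,t}$.

This filter restarts with all $n$ clients in each epoch. A second filter acts across epochs: $U_k$ is the set of clients for which $\|\tilde Z_j-z_M\|^2$, summed over the epochs before $k$, is at most $\lambda^2$.

### 4.3 Client Weights Estimation

Let $r_1,\dots,r_n$ be formal variables that stand for the indicator of $\mathcal B$, and put $c_i=1-r_i$. Let $\mathcal P$ be the set of linear functionals $P$ on polynomials of degree at most four such that:

- $P[1]=1$;
- $P[q^2]\ge0$ and $P[(r_i^2-r_i)q]=0$ whenever $\deg q\le2$;
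- $P[(b-\sum_ir_i)q^2]\ge0$ whenever $\deg q\le1$.

This convex set contains $P^\star$, the evaluation at the true indicator of $\mathcal B$.

The server keeps an estimator $P_k\in\mathcal P$ and a tester $Q_k\in\mathcal P$, initialized arbitrarily. After epoch $k$ it forms

$$D_k(r,r')=\frac1{n^2}\sum_{i,j\in U_k}c_ic_jr_i'(\tilde Z_i-\tilde Z_j),\qquad S_k=\frac1{n^2}\sum_{i,j\in U_k}\|\tilde Z_i-\tilde Z_j\|^2 .$$

Define $V_k(P,Q)$ by applying $P$ in the variables $r$, and $Q$ in the variables $r'$, to $\|D_k\|^2$. It measures the disagreement that the tester exposes among the clients that the estimator trusts. Put

$$\Lambda_k=V_k(P_k,Q_k)+2\delta S_k/\alpha,\qquad N_k=\max\{\Lambda_k,\Theta\}.$$

For regularization, let

$$\varphi(r)=\Big(1,\ \big(\tfrac{r_i}{\sqrt b}\big)_i,\ \big(\tfrac{1-c_ic_j}{\sqrt{bn}}\big)_{i,j}\Big),\qquad A(P)=I+\alpha P[\varphi\varphi^\top].$$

Let $\mathfrak D(P,P')$ be the Bregman divergence of $-\log\det$ between $A(P)$ and $A(P')$. The updates are

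$$P_{k+1}\in\arg\min_{P\in\mathcal P}\ \frac{V_k(P,Q_k)}{2N_k}+\mathfrak D(P,P_k),\qquad Q_{k+1}\in\arg\min_{Q\in\mathcal P}\ -\frac{V_k(P_k,Q)}{2N_k}+\mathfrak D(Q,Q_k).\tag{2}$$

### 4.4 Local Model Updates Aggregation

Throughout epoch $k$, the weights are $p_j=P_k[c_j]/\sum_{i\in U_k}P_k[c_i]$ on $U_k$ and zero elsewhere. If the denominator vanishes, the server uses uniform weights. Starting from $a_1=0$, it sets

$$g_t=\sum_jp_j\tilde y_{j,t},\qquad a_{t+1}=\operatorname{Proj}_{\|a\|\le1}\Big(a_t-\frac{\sqrt2\,g_t}{(\sum_{s\le t}\|g_s\|^2)^{1/2}}\Big),\tag{3}$$

with $0/0=0$.

**Algorithm 1: PathAFL with target $\varepsilon_0$.** For $\varepsilon=\varepsilon_0,2\varepsilon_0,4\varepsilon_0,\dots$, while $\varepsilon<\Delta/\rho$, run a fresh trial:

1. Set the anchor to $w^0$.
2. For $k=1,\dots,K$, run an epoch and apply (2). If $\Lambda_k\le\Theta$, *accept* the epoch and move the anchor to $x_M$.
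3. Pick an accepted epoch uniformly at random. If there is none, end the trial.
4. Sweep $K$ more times at each of its $M$ query points. Let $v_j$ be the average of client $j$'s $KM$ answers.
5. Let $\hat g$ be the coordinate-wise $b$-trimmed mean of $v_1,\dots,v_n$. If $\|\hat g\|\le C_3\varepsilon$, return the starting anchor of the chosen epoch.

If no trial returns a point, return $w^0$.

## 5 Theoretical Performance Analysis

Fix $\rho>0$.

**Assumption 1.** Each benign $f_j$ is locally Lipschitz. Moreover, $\|\nabla F(w)-\nabla F(v)\|\le\omega$ whenever $\|w-v\|\le\rho$ and both gradients exist.

**Assumption 2.** $F(w^0)-\inf F\le\Delta$.

**Assumption 3.** $|\mathcal B|\le b$, where $1\le b\le(\frac12-\gamma)n$ for a constant $\gamma>0$.

**Assumption 4.** A benign client uploads within $\tau$ rounds of receiving a model.

**Assumption 5.** A benign upload computed at a differentiability point $w$ of $f_j$ equals $\nabla f_j(w)+\xi$. Given the history and the uploader's identity, $\xi$ has mean zero and second moment at most $\sigma^2$.

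**Assumption 6.** $|\mathcal H|^{-1}\sum_{j\in\mathcal H}\|\nabla f_j(w)-\nabla F(w)\|^2\le\zeta^2$ for almost every $w$.

Assumption 1 holds with $\omega=L\rho$ for $L$-smooth $F$, and with $\omega=2G$ for $G$-Lipschitz $F$. It also covers sums of such functions. Assumptions 2–6 correspond to Assumptions 2–5 and 8 of [1].

**Theorem 1 (Convergence of PathAFL).** *Let Assumptions 1–6 hold. For every target $\varepsilon>0$, PathAFL stops within*

$$C\tau\left[\frac{\Delta}{\rho\varepsilon}+\frac{\Delta}{\rho\varepsilon^3}\Big(\omega^2+\frac{\sigma^2}n\Big)+\frac{\delta\sigma^2}{\varepsilon^2}\right]\tag{4}$$

*rounds, and its output satisfies*

$$\mathbb E\|\nabla F(\hat w)\|_\rho^2\le C(\delta\zeta^2+\varepsilon^2).$$

*Proof.* See Appendix B. ∎

**Theorem 2 (Optimality).** *There is an absolute constant $c>0$ with the following property. Let $1\le b<n/2$, $\tau\ge n$ and $0<\varepsilon\le c\min\{\omega,\Delta/\rho\}$. Suppose that a possibly randomized server achieves $\mathbb E\|\nabla F(\hat w)\|_\rho^2\le\varepsilon^2$ in $T$ rounds on every instance of Assumptions 1–6, in every dimension. Then $\varepsilon^2\ge c\delta\zeta^2$, and $T$ is at least (4) with $C$ replaced by $c$.*

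*Proof.* See Appendix C. ∎

**Corollary 1 (Smooth objectives).** *Suppose in addition that $F$ is $L$-smooth. For every budget $T$, suitable $\varepsilon$ and $\rho$ give*

$$\mathbb E\|\nabla F(\hat w)\|^2\lesssim\delta\zeta^2+\sqrt{\frac{\tau L\Delta\sigma^2}{nT}}+\frac{\tau(L\Delta+\delta\sigma^2)}T.$$

*Proof.* Take $\rho=\varepsilon/L$ and $\omega=\varepsilon$, so that $\|\nabla F(w)\|\le\|\nabla F(w)\|_\rho+\varepsilon$. Choose $\varepsilon$ so that (4) equals $T$. ∎

**Remark.** Compared with (1), the floor loses its noise, estimation and staleness terms, and $\zeta^2$ gains the factor $\delta$. The first term of (1) has no factor $\tau$, because [1] assumes accurate estimates for all absent benign clients in every round. Under Assumptions 1–6 alone, Theorem 2 shows that this factor is unavoidable.

**Remark.** The condition $\tau\ge n$ holds automatically if all $n$ clients can meet the delay bound, since each round carries one upload.

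## 6 Limitations

**Server's computational expenses:** The updates (2) are convex programs with $O(n^4)$ variables and semidefinite constraints. We count communication rounds and assume that these programs are solved exactly. We have not optimized constants or run experiments.

**Server's knowledge and update frequency:** PathAFL is a different algorithm from SecureAFL. It needs the bounds listed in Section 3, and it changes the query point only once per sweep.

**Scope of optimality:** The bounds match for fixed $\gamma$ and unrestricted dimension. The hard functions satisfy Assumption 1 but need not be globally Lipschitz.

## 7 Conclusion

Byzantine-robust asynchronous FL does not need smooth losses or an assumed estimator of missing updates. Comparing clients over whole paths gives the optimal error floor in the optimal number of rounds.

## Appendix A: Important Lemmas

Fix a trial and an epoch. Each $w_t$ has a conditional density, so almost surely the benign gradients exist there and satisfy Assumption 6. Let

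$$\mu_t=\sum_{s\le t}\Phi_s\nabla F(w_s),\qquad\bar g=\frac1M\sum_t\nabla F(w_t).$$

Then $\|\nabla F(x_0)\|_\rho\le\|\bar g\|$.

For benign $j$, write $Z_{j,t}-\mu_t=X_{j,t}+Y_{j,t}$. Here $X$ collects the noise and $Y$ collects the terms $\nabla f_j-\nabla F$. Let $X_j^*$ and $Y_j^*$ be their largest norms over $t$. Since $\|\Phi_ty\|^2\le3\|y\|^2/M^2$,

$$\sum_{j\in\mathcal H}(Y_j^*)^2\le3n\zeta^2,\qquad\sum_{j\in\mathcal H}Y_{j,M}=0.\tag{5}$$

Put $R_j=X_j^*+Y_j^*$, $\theta=\gamma/8$ and

$$J=\frac1n\sum_{j\in\mathcal H}R_j\mathbf 1\{R_j>\theta\lambda\}.$$

Finally, let $\bar\sigma^2=3\sigma^2/M$. Our parameters satisfy $\bar\sigma^2\le3n\varepsilon^2$ and $\delta\bar\sigma^2\le3K\varepsilon^2$.

**Lemma 1 (Benign fluctuations).** *Condition on the history before the epoch. The vectors $X_{j,M}$ are orthogonal in $L^2$, with $\mathbb E\|X_{j,M}\|^2\le\bar\sigma^2$. If $\delta\zeta^2\le\varepsilon^2$, then*

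$$\mathbb E\sum_{j\in\mathcal H}R_j^2\lesssim nK\varepsilon^2/\delta,\qquad\mathbb EJ^2\lesssim\varepsilon^2.$$

*Proof.* Indexed by rounds, each $X_j$ is a martingale with $M$ jumps. Each jump has conditional second moment at most $\bar\sigma^2/M$, and no two clients jump in the same round. This gives the first claim.

We next use Burkholder's function for Doob's inequality. After $t$ jumps, let $x$ be the value of $X_j$ and $y$ its largest norm so far. Set

$$W_j=2y^2-4y\|x\|+4\|x\|^2+4\bar\sigma^2(1-t/M)\ \ge y^2.$$

Suppose a jump leads to $x'$ and $y'=\max\{y,\|x'\|\}$. Then $2y'^2-4y'\|x'\|\le2y^2-4y\|x'\|$. Also $\mathbb E\|x'\|\ge\|x\|$ and $\mathbb E\|x'\|^2\le\|x\|^2+\bar\sigma^2/M$. Hence $W_j$ is a nonnegative supermartingale. So is $W_iW_j$ for $i\ne j$, because at most one factor moves in each round. Therefore

$$\mathbb E(X_j^*)^2\le4\bar\sigma^2,\qquad\mathbb E(X_i^*X_j^*)^2\le16\bar\sigma^4.$$

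Together with (5) and $\bar\sigma^2+\zeta^2\le4K\varepsilon^2/\delta\le4\lambda\varepsilon$, this bounds $\mathbb E\sum R_j^2$.

For $J$, note that

$$R_j\mathbf 1\{R_j>\theta\lambda\}\le2X_j^*\mathbf 1\{X_j^*>\theta\lambda/2\}+4(Y_j^*)^2/(\theta\lambda).$$

Square the sum of the first terms, and bound each indicator in the cross terms by $2X_j^*/(\theta\lambda)$. This gives $\mathbb EJ^2\lesssim\bar\sigma^2/n+(\bar\sigma^4+\zeta^4)/\lambda^2\lesssim\varepsilon^2$. ∎

**Lemma 2 (Filtering).** *If $J\le\gamma\theta\lambda$, then $\|\tilde Z_j-z_M\|\le9\lambda$ for every client $j$, and*

$$\sum_{j\in\mathcal H}\|\tilde Z_j-Z_{j,M}\|\lesssim nJ,\qquad\sum_{j\in\mathcal H}\|\tilde Z_j-z_M\|^2\lesssim\sum_{j\in\mathcal H}R_j^2.$$

*Proof.* Fix $t$, and put $e=\|z_t-\mu_t\|$ and $d_j=\|Z_{j,t}-\mu_t\|$. Compare $z_t$ with the summary of the benign client $i$ whose $d_i$ is smallest:

$$\sum_{\mathcal H}(e-d_j)+\sum_{\mathcal B}(d_j-e)\le\sum_j\|z_t-Z_{j,t}\|\le nd_i+\sum_jd_j.$$

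Thus $(n-2b)e\le4\sum_{\mathcal H}d_j$, and

$$\|z_t-\mu_t\|\le\frac2{\gamma n}\sum_{\mathcal H}R_j\le\frac2\gamma(\theta\lambda+J)\le\frac\lambda2.\tag{6}$$

Benign clients with $R_j\le\theta\lambda$ therefore stay active. There are at most $nJ/(\theta\lambda)\le\gamma n$ other benign clients, so $|\mathcal A_t|\ge n/2$.

Let $t_j\ge0$ be the last step at which $j$ is active. Let $\Sigma_t$ be the sum over all $j$ of $Z_{j,s}-z_s$ evaluated at $s=\min\{t,t_j\}$. Then $\|\Sigma_t\|\le n\lambda$, and

$$E_t:=\sum_{s\le t}\Phi_s\nu_s-z_t=\sum_{s\le t}\frac{\Sigma_s-\Sigma_{s-1}}{|\mathcal A_s|}.$$

Since $|\mathcal A_s|$ is nonincreasing, summation by parts gives $\|E_t\|\le2n\lambda/|\mathcal A_t|\le4\lambda$. The first claim follows from

$$\tilde Z_j-z_M=(Z_{j,t_j}-z_{t_j})+E_M-E_{t_j}.$$

For benign $j$, the difference $\tilde Z_j-Z_{j,M}$ vanishes unless $R_j>\theta\lambda$. In that case its norm is at most $10\lambda+R_j\lesssim R_j$. This proves the second claim. The third follows from the same bound, the first inequality in (6), and Cauchy–Schwarz. ∎

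For $P\in\mathcal P$ and a vector-valued polynomial $q$ of degree at most two, put $\|q\|_P=P[\|q\|^2]^{1/2}$. This seminorm comes from a positive semidefinite bilinear form, and $\|P[q]\|\le\|q\|_P$. We use two further facts.

- **(a)** For affine $q$, we have $\|r_iq\|_P^2=P[r_i\|q\|^2]$ and $\|c_iq\|_P^2=P[c_i\|q\|^2]$. These nonnegative numbers sum to $\|q\|_P^2$. So multiplying $q$ by $r_i$ or $c_i$ does not increase its seminorm. In particular, all moments are bounded and $\mathcal P$ is compact.
- **(b)** For vectors $v_i$, we have $\|\sum_ir_iv_i\|_P^2\le b\sum_i\|v_i\|^2$. Indeed, $P[rr^\top]$ is positive semidefinite with trace at most $b$.

Let $\mathcal H'=\mathcal H\cap U_k$, and define

$$\beta_k(P)=\frac1n\Big\|\sum_{j\in\mathcal H'}(\tilde Z_j-\mu_M)\Big\|+\frac1n\Big\|\sum_{j\in\mathcal H'}r_j(\tilde Z_j-\mu_M)\Big\|_P,\qquad\mathrm{err}_k=\Big\|\sum_jp_j\tilde Z_j-\mu_M\Big\|.$$

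**Lemma 3 (Tests control the aggregation error).** *If $|\mathcal H'|\ge b+\gamma n$, then*

$$V_k(P^\star,Q_k)\le\beta_k(Q_k)^2,\qquad\gamma^2\,\mathrm{err}_k\le V_k(P_k,P^\star)^{1/2}+\beta_k(P_k).$$

*Proof.* Translate so that $\mu_M=0$. The first claim follows from (a) and

$$n^2D_k(\mathbf 1_{\mathcal B},r')=|\mathcal H'|\sum_{\mathcal H'}r_i'\tilde Z_i-\Big(\sum_{\mathcal H'}r_i'\Big)\sum_{\mathcal H'}\tilde Z_j.$$

For the second, write $P=P_k$, $h=\sum_{\mathcal H'}c_j$, $q=\sum_{U_k}c_i\tilde Z_i$ and $q'=\sum_{\mathcal H'}c_j\tilde Z_j$. By antisymmetry, the terms $c_ic_j(\tilde Z_i-\tilde Z_j)$ cancel over pairs inside $\mathcal B\cap U_k$, and over pairs inside $\mathcal H'$. Hence

$$n^2D_k(r,\mathbf 1_{\mathcal B})=\sum_{i\in U_k,\,j\in\mathcal H'}c_ic_j(\tilde Z_i-\tilde Z_j)=hq-\sum_{i\in U_k}c_iq'.$$

By (a), the last sum has seminorm at most $n\|q'\|_P\le n^2\beta_k(P)$.

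Write $h=h_0+h_1$, where

$$h_0=|\mathcal H'|-b\ge\gamma n,\qquad h_1=\Big(b-\sum_jr_j\Big)+\sum_{j\notin\mathcal H'}r_j.$$

The definition of $\mathcal P$ and (a) give $P[h_1\|q\|^2]\ge0$ and $P[h_1]\ge0$. Expanding $h^2$ then shows

$$\|hq\|_P\ge h_0\|q\|_P\ge h_0\|P[q]\|=h_0\Big(\sum_{U_k}P[c_i]\Big)\mathrm{err}_k\ge h_0^2\,\mathrm{err}_k.$$

The triangle inequality completes the proof. ∎

**Lemma 4 (Learning the weights).** *Let $\pi_k=\Lambda_k/N_k\in[0,1]$. For any uploads, both*

$$\sum_k\frac{V_k(P_k,Q_k)-V_k(P^\star,Q_k)}{N_k}\qquad\text{and}\qquad\sum_k\frac{V_k(P_k,P^\star)-V_k(P_k,Q_k)}{N_k}$$

*are at most $16\alpha+\frac12\sum_k\pi_k$.*

*Proof.* We have $P[(1-c_ic_j)^2]=1-P[c_ic_j]\le P[r_i]+P[r_j]$. Hence $\operatorname{tr}P[\varphi\varphi^\top]\le4$. Since $A(P),A(P')\succeq I$, it follows that

$$\mathfrak D(P,P')\le\operatorname{tr}(A(P)-I)+\log\det A(P')\le8\alpha.$$

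With $v_i=n^{-2}\sum_{j\in U_k}(\tilde Z_i-\tilde Z_j)$, we can write

$$D_k=\sum_{i\in U_k}r_i'v_i-\frac1{n^2}\sum_{i,j\in U_k}(1-c_ic_j)\,r_i'(\tilde Z_i-\tilde Z_j).$$

This is linear in $\varphi(r)$. So $V_k(P,Q_k)=\langle P[\varphi\varphi^\top],\Gamma\rangle$, where $\Gamma\succeq0$ is the Gram matrix of the coefficients under $Q_k$. By (a) and (b),

$$\operatorname{tr}\Gamma\le b\sum_i\|v_i\|^2+\frac{bn}{n^4}\sum_{i,j\in U_k}\|\tilde Z_i-\tilde Z_j\|^2\le2\delta S_k.$$

Similarly, $D_k$ is linear in $r_i'/\sqrt b$, with coefficient $\sqrt b\,n^{-2}\sum_jc_ic_j(\tilde Z_i-\tilde Z_j)$. Thus $V_k(P_k,Q)$ has the same form, with a Gram matrix of trace at most $\delta S_k$.

Both updates in (2) are therefore mirror-descent steps on the matrix $A$, with linear loss $G=\pm\Gamma/(2\alpha N_k)$. Let $A_k$ be the current matrix and $\tilde G=A_k^{1/2}GA_k^{1/2}$. Its nuclear norm is

$$\frac{\operatorname{tr}\Gamma+\alpha V_k(P_k,Q_k)}{2\alpha N_k}\le\frac{\pi_k}2\le\frac12.$$

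By the three-point inequality, the regret of one step is at most the decrease in the divergence from $P^\star$, plus

$$\sup_{A\succ0}\{\langle A_k-A,G\rangle-\mathfrak D(A,A_k)\}=\operatorname{tr}\tilde G-\log\det(I+\tilde G)\le\|\tilde G\|_F^2\le\pi_k/4.$$

Here we used $x-\log(1+x)\le x^2$ for $x\ge-1/2$. Sum over $k$ and multiply by two. ∎

**Lemma 5 (Descent).** *Let $\bar F(x)=\mathbb EF(x+\eta u)$, with $u$ uniform in the unit ball. Then $\bar F(w^0)-\inf\bar F\le\Delta+\rho\varepsilon$. In epoch $k$,*

$$\tfrac2\rho\big(\bar F(x_M)-\bar F(x_0)\big)\le-\tfrac12\|\bar g\|+3\varepsilon+4\,\mathrm{err}_k+\chi_k,\qquad\text{where }\mathbb E\chi_k^2\le\varepsilon^2.$$

*Proof.* On the ball of radius $\eta$ around $w^0$, the function $F$ is a linear function plus an $\omega$-Lipschitz one. So $\bar F(w^0)\le F(w^0)+\omega\eta$. Since $\omega\eta\le\rho\varepsilon$ and $\inf\bar F\ge\inf F$, the first claim follows.

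The conditional mean of $\eta\langle\nabla F(w_t),a_t\rangle$ over $(s_t,u_t)$ is $\bar F(x_t)-\bar F(x_{t-1})$. Hence the left side of the second claim equals

$$\frac1M\sum_t\langle\nabla F(w_t),a_t\rangle+\chi_k,$$

where $\chi_k$ is a sum of $M$ martingale differences bounded by $\omega/M$. Thus $\mathbb E\chi_k^2\le\omega^2/M\le\varepsilon^2$.

For every sequence $g_t$, adaptive online gradient descent (3) satisfies [18]

$$\sum_t\langle g_t,a_t\rangle+\Big\|\sum_tg_t\Big\|\le2\sqrt2\Big(\sum_t\|g_t\|^2\Big)^{1/2}.$$

For a summary $Z=(Z^{(1)},Z^{(2)},Z^{(3)})$, let $\Psi(Z)=\|Z^{(1)}\|+Z^{(2)}-3\|Z^{(3)}\|$. Since $\sum_t\Phi_tg_t=\sum_jp_j\tilde Z_j$, the regret bound gives $\Psi(\sum_jp_j\tilde Z_j)\le0$. The map $\Psi$ is 4-Lipschitz, so $\Psi(\mu_M)\le4\,\mathrm{err}_k$.

Finally, $\|\nabla F(w_t)-\bar g\|\le\omega$ for all $t$. Hence

$$3\|\mu_M^{(3)}\|\le3(\|\bar g\|+\omega)/\sqrt M\le\tfrac12\|\bar g\|+3\varepsilon.$$

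Substituting this into $\Psi(\mu_M)\le4\,\mathrm{err}_k$ proves the claim. ∎

**Lemma 6 (Validation).** *For every $\zeta$, the chosen epoch satisfies $\|\hat g-\bar g\|\le C\sqrt\delta\,\zeta+\xi'$. Here $\mathbb E\xi'^2\lesssim\varepsilon^2$, given the history before validation.*

*Proof.* Allouah et al. [4] prove that, for every set $S$ of $n-b$ clients with mean $\bar v_S$,

$$\|\hat g-\bar v_S\|^2\le\frac{6b}{n-2b}\Big(1+\frac b{n-2b}\Big)\frac1{|S|}\sum_{j\in S}\|v_j-\bar v_S\|^2.$$

Take $S\subseteq\mathcal H$. Since $|\mathcal H\setminus S|\le b$, Cauchy–Schwarz gives $\|\bar v_S-\bar v_{\mathcal H}\|^2\le b|S|^{-2}\sum_{\mathcal H}\|v_j-\bar v_{\mathcal H}\|^2$. Therefore

$$\|\hat g-\bar v_{\mathcal H}\|^2\lesssim\frac\delta n\sum_{\mathcal H}\|v_j-\bar g\|^2.$$

The heterogeneity parts of $v_j-\bar g$ sum to zero and have mean square at most $\zeta^2$. The noise parts are orthogonal, with second moments at most $\sigma^2/(KM)$. The claim follows because $(\delta+1/n)\sigma^2/(KM)\le2\varepsilon^2$. ∎

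## Appendix B: Proofs for Theorem 1

Steps 1–4 show that a trial with $\delta\zeta^2\le\varepsilon^2$ returns a point with probability at least $7/8$, given all earlier trials.

**Step 1: a good event.** Define $\beta_k^0$ as $\beta_k(P_k)+\beta_k(Q_k)$ with $X_{j,M}$ in place of $\tilde Z_j-\mu_M$. The objects $U_k,P_k,Q_k$ are fixed before epoch $k$. Orthogonality therefore gives $\mathbb E(\beta_k^0)^2\lesssim\bar\sigma^2/n\lesssim\varepsilon^2$.

By Lemmas 1 and 5 and Markov's inequality, with probability at least $31/32$,

$$\sum_k\Big(J_k^2+(\beta_k^0)^2+\chi_k^2+\frac\delta{Kn}\sum_{j\in\mathcal H}R_{j,k}^2\Big)\le C_0K\varepsilon^2.\tag{7}$$

The constant $C_0$ does not depend on $C_1,C_2,C_3$. Assume (7).

**Step 2: few benign clients are removed.** From (7),

$$J_k\le\sqrt{C_0}\,\lambda/C_1,\qquad\sum_k\sum_{\mathcal H}R_{j,k}^2\le C_0b\lambda^2/C_1^2.$$

For large $C_1$, Lemma 2 applies to every epoch and gives

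$$\sum_k\sum_{\mathcal H}\|\tilde Z_j-z_M\|^2\le\gamma b\lambda^2.$$

Hence $|\mathcal H\setminus U_k|\le\gamma b$, so Lemma 3 applies to every epoch.

A Byzantine client accumulates squared distance at most $\lambda^2+81\lambda^2$ over the epochs in which it belongs to $U_k$. Since $S_k\le\frac4n\sum_{U_k}\|\tilde Z_j-z_M\|^2$, we get $\sum_kS_k\le332\,\delta\lambda^2$. With $C_1$ now fixed,

$$\sum_k2\delta S_k/\alpha\lesssim K\varepsilon^2.\tag{8}$$

Next, decompose $\tilde Z_j-\mu_M=X_{j,M}+Y_{j,M}+(\tilde Z_j-Z_{j,M})$. By (5), fact (b) and $|\mathcal H\setminus U_k|\le b$, the terms $Y_{j,M}$ contribute $O(\sqrt\delta\,\zeta)$ to $\beta_k$. By Lemma 2, the last terms contribute $O(J_k)$. Thus

$$\sum_k\big(\beta_k(P_k)^2+\beta_k(Q_k)^2\big)\lesssim K\varepsilon^2.\tag{9}$$

**Step 3: many epochs are accepted, and they are accurate.** The definition of $\pi_k$ and the first bound of Lemma 4 give

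$$\sum_k\pi_k\le16\alpha+\frac12\sum_k\pi_k+\frac1\Theta\sum_k\Big(V_k(P^\star,Q_k)+\frac{2\delta S_k}\alpha\Big).$$

By Lemma 3, (8) and (9), we get $\sum_k\pi_k\le K/4+CK/C_2\le K/2$ for large $C_2$. A rejected epoch has $\pi_k=1$, so at least $K/2$ epochs are accepted.

Accepted epochs have $N_k=\Theta$, and every $V_k$ is nonnegative. The second bound of Lemma 4 therefore yields

$$\sum_{\text{accepted}}V_k(P_k,P^\star)\le\Theta\Big(16\alpha+\frac32\sum_k\pi_k\Big)\le\Theta K.$$

Lemma 3 and (9) now give $\sum_{\text{accepted}}\mathrm{err}_k^2\lesssim K\varepsilon^2$.

**Step 4: the trial succeeds.** Only accepted epochs move the anchor, so Lemma 5 telescopes over them. By Cauchy–Schwarz,

$$\sum_{\text{accepted}}\|\bar g_k\|\lesssim\Delta/\rho+K\varepsilon\lesssim K\varepsilon.$$

Given (7), the chosen epoch thus has $\|\bar g\|\lesssim\varepsilon$ with probability at least $31/32$. By Lemma 6, its validation error is $O(\varepsilon)$ with probability at least $15/16$. For large $C_3$, the trial returns a point with probability at least $7/8$.

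**Step 5: combining the trials.** Let $\varepsilon_i=2^i\varepsilon_0$, and let $I$ be the first index with $\varepsilon_I\ge\Delta/\rho$. Trial $i<I$ uses at most $4\tau KM$ rounds, and

$$KM\le\frac{2M\Delta}{\rho\varepsilon_i}+\frac{\delta\sigma^2}{\varepsilon_i^2}.$$

Summing the geometric series gives (4).

By Lemma 6, a point returned by trial $i$ has stationarity measure at most $C_3\varepsilon_i+C\sqrt\delta\,\zeta+\xi_i'$.

For the fallback, we use Goldstein's descent lemma [2]: a nonzero $g$ attaining $\|\nabla F(w)\|_\rho$ satisfies $F(w-\rho g/\|g\|)\le F(w)-\rho\|g\|$. Hence $\|\nabla F(w^0)\|_\rho\le\Delta/\rho\le\varepsilon_I$.

Let $i_0$ be the first index with $\varepsilon_{i_0}^2\ge\delta\zeta^2$. Level $i\le I$ is reached with probability at most $8^{-(i-i_0)_+}$. Therefore

$$\mathbb E\|\nabla F(\hat w)\|_\rho^2\lesssim\delta\zeta^2+\sum_{i\ge0}8^{-(i-i_0)_+}\varepsilon_i^2\lesssim\delta\zeta^2+\varepsilon_{i_0}^2\lesssim\delta\zeta^2+\varepsilon_0^2.\qquad∎$$

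## Appendix C: Proofs for Theorem 2

Constants in this appendix are absolute, auxiliary symbols are local to it, and $w^0=0$.

Sections C.1–C.3 use the following schedule. Clients $1,\dots,n-1$ upload in order at the start of each period of $\tau$ rounds. Client $n$ is Byzantine and fills the other rounds with zeros. The server thus receives answers to at most $S=\lceil T/\tau\rceil$ batches of at most $n$ queries. Each batch depends only on answers to earlier batches.

### C.1 The term in $\omega^2$

We use the chain and random-rotation method of [19]. Kornowski [16] proved the corresponding rate for sequential queries. We need it for parallel batches and arbitrary randomized servers, so we give a construction.

**One block.** Fix integers $K,M\ge2$. Put $N=2M$ and $h(t)=(N^{-1/2}-t)_+$. For $x\in\mathbb R^N$ and $1\le a\le M$, let

$$q(x)=\sum_{l=1}^Nh(x_l)^2,\qquad B_a(x)=\sum_{l<a}h(x_l)^2+(N-a+1)h(x_a)^2.$$

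For $\kappa>0$, choose a smooth $\psi$ with $\psi=0$ on $[-\kappa,\kappa]$, with $0\le\psi'\le1$, and with $\psi'=1$ outside $[-2\kappa,2\kappa]$. Define

$$\phi_{M+1}=q,\qquad\phi_a=B_a+\psi(\phi_{a+1}-B_a),\qquad\hat q=\phi_1.$$

We take $\kappa$ sufficiently small. Below, $o(1)$ refers to $\kappa\to0$, uniformly in $x$.

Since $|\phi_a-\phi_{a+1}|\le2\kappa$, we have $\hat q=q+o(1)$. The gradient $\nabla\hat q$ is a convex combination of $\nabla q$ and of gradients $\nabla B_a$ for which $B_a=q+o(1)$. As $\|\nabla B_a\|^2\le4NB_a$, it follows that $\|\nabla\hat q\|\lesssim\sqrt{M(1+q)}$.

**The chain.** Fix smooth functions with the following properties.

- $g$ is nonincreasing, equals 1 on $(-\infty,\frac18]$, and vanishes on $[\frac14,\infty)$.
- $p\ge0$ is nonincreasing, has $p'=-1$ on $[0,3]$, and has $p'=0$ outside $[-1,4]$.
- $\ell$ is nondecreasing, vanishes on $(-\infty,2]$, and equals the square root on $[3,\infty)$.
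- $\chi$ takes values in $[0,1]$, equals 1 on $[\frac34,\frac54]$, and vanishes outside $(\frac12,\frac32)$.

For $x\in(\mathbb R^N)^K$, let $q_k$ and $\hat q_k$ be the values of $q$ and $\hat q$ on block $k$. Set

$$\theta_k=\prod_{l>k}\chi(\hat q_l),\qquad\tilde q_k=q_k+\theta_k(\hat q_k-q_k),$$

$$G(v)=\sum_{k=1}^K\big[\ell(v_k)-g(v_{k-1})p(v_k)\big]\ \text{ with }v_0=0,\qquad f=G(\tilde q_1,\dots,\tilde q_K).$$

The function $f$ is continuously differentiable. Each $\nabla\theta_k$ is bounded independently of $\kappa$, so block $k$ of $\nabla f$ equals

$$\partial_kG(\tilde q)\big[(1-\theta_k)\nabla q_k+\theta_k\nabla\hat q_k\big]+o(1).\tag{10}$$

We verify three properties.

**(i) Regularity.** We have $f(0)\le0$ and $f\ge-K\sup p$, so the gap is $O(K)$.

The functions $\ell\circ q$, $g\circ q$ and $p\circ q$ have $O(1)$-bounded, $O(1)$-Lipschitz gradients. This holds because $\|\nabla q\|=2\sqrt q$ and $\nabla q$ is 2-Lipschitz. Each block occurs in at most three terms of $G$. So $f_0=G(q_1,\dots,q_K)$ has a bounded, $O(1)$-Lipschitz gradient.

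Let $k^*$ be the last index with $\hat q_{k^*}\notin(\frac12,\frac32)$, or zero if there is none. Then $\theta_k=0$ for $k<k^*$, and $\partial_kG(\tilde q)=0$ for $k>k^*+1$. Thus $\theta_k\partial_kG(\tilde q)\ne0$ for at most two indices.

Both $|\partial_kG(v)|$ and $\|\nabla\partial_kG(v)\|$ are $O((1+|v_k|)^{-1/2})$. Hence (10) gives $\|\nabla f-\nabla f_0\|\lesssim\sqrt M$. So $\nabla f$ is bounded, and it varies by $O(\sqrt M)$ over distances at most 1.

**(ii) Chain property.** Let $j_1<\dots<j_{KM}$ list the positions of the first $M$ coordinates of every block. For small enough $\kappa'>0$, on the set

$$\{x:|x_l|<\kappa'\text{ for all }l\ge j_s\},$$

the function $f$ depends only on the first $j_s$ coordinates.

To see this, let $j_s$ be coordinate $a$ of block $k$. On this set, the numbers $B_a,\dots,B_M,q$ of block $k$ differ by less than $\kappa$. Downward induction gives $\phi_a=B_a$, so $\hat q_k$ ignores later coordinates.

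All later blocks have values close to 1. So they contribute factors $\chi=1$, and $\tilde q_k=\hat q_k$. Finally $q_k>1/3$, because more than half of block $k$ is near zero. All terms of $G$ after the $k$-th therefore vanish.

**(iii) No early stationary point.** Suppose $q_K(x)\ge1/4$. Let $k$ be the first index with $\sqrt{q_k(x)}\ge1/4$. Define a vector $u\ge0$, supported on block $k$, by

$$u_l=\frac{h(x_l)}{\sqrt{q_k(x)}}+\frac{\mathbf 1\{x_l\le2\}}{\sqrt N}.$$

Then $\|u\|\le2$, and $x_l\le2$ on its support. We claim that

$$\langle\nabla f(y),u\rangle\le-1/60\qquad\text{whenever }\|y-x\|\le1/20.\tag{11}$$

Since $\sqrt q$ is 1-Lipschitz, we have $Q:=\sqrt{q_k(y)}\ge1/5$, $\sqrt{q_k(x)}\le5Q/4$ and $\tilde q_{k-1}(y)\le1/8$. The last inequality implies $\partial_kG(\tilde q)\ge1/(2\sqrt{1+\tilde q_k})$.

Consider any $B_a$ that contributes to $\nabla\hat q_k(y)$. Its gradient has nonpositive entries. Put

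$$H_1^2=\sum_{l<a}h(y_l)^2,\qquad H_2^2=(N-a+1)h(y_a)^2.$$

These sum to $Q^2+o(1)$, so one of two cases holds.

- If $H_1\ge Q/2$, then $-\langle\nabla B_a,u\rangle\ge2H_1(H_1-\frac1{20})/\sqrt{q_k(x)}\ge Q/5$.
- If $H_2\ge Q/2$, then $h(y_a)>0$, so $x_a\le2$. Hence $-\langle\nabla B_a,u\rangle\ge2H_2\sqrt{(N-a+1)/N}\ge Q/2$.

The first calculation also covers $\nabla q_k$. By (10),

$$-\langle\nabla f(y),u\rangle\ge\frac Q{10\sqrt{1+Q^2}}-o(1)\ge\frac1{60}.$$

**Rotation.** Let $\Gamma$ bound $\|\nabla f\|$. Put $R=900\sqrt N$ and $R_0=R(\Gamma+1)+1$. Choose a radial 1-Lipschitz map $\pi$ on $\mathbb R^d$ that is the identity on the ball of radius $R_0$, is bounded by $2R_0$, and has an $O(1/R_0)$-Lipschitz Jacobian. For a uniformly random $d\times KN$ matrix $W$ with orthonormal columns, let

$$F_0(w)=f(W^\top\pi(w))+\frac{\|w\|^2}{2R}.$$

By (i), its gap is $O(K)$ and its gradient variation at radius $1/20$ is $O(\sqrt M)$.

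If $q_K(W^\top\pi(w))\ge1/4$, then $\|\nabla F_0(w)\|_{1/20}\ge1/200$. There are two cases.

- If $\|w\|\ge R_0-1/2$, every gradient within distance $1/20$ has inner product at least 1 with $w/\|w\|$.
- Otherwise $\pi$ is the identity on that ball. By (11), every such gradient has inner product at most $-1/60+3\|u\|_1/R\le-1/100$ with $Wu$.

Give all benign clients exact gradients of $F_0$, and suppose $S<KM$. Treat the output as batch $S+1$. Consider a simulated run that answers batch $s$ with the argument of $f$ truncated to its first $j_s$ coordinates.

In this run, batch $s$ depends only on the server's randomness and the first $j_{s-1}$ columns of $W$, where $j_0=0$. Each later column is conditionally uniform on the unit sphere orthogonal to those columns, and $\pi$ is bounded. So for large $d$, a union bound gives the following with probability at least $1/2$: for every $s$, every query $w$ in batch $s$ has $|(W^\top\pi(w))_l|<\kappa'$ for all $l\ge j_s$.

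On this event, (ii) shows that the simulated and true runs agree. The output then has $q_K\ge1/4$.

**Scaling.** Set $F(w)=8000\rho\varepsilon\,F_0(w/(20\rho))$, and take

$$K=\lfloor c'\Delta/(\rho\varepsilon)\rfloor,\qquad M=\lfloor c'\omega^2/\varepsilon^2\rfloor.$$

For small $c'$, Assumptions 1 and 2 hold. For small $c$, we have $K,M\ge2$. If $S<KM$, the output has stationarity measure at least $2\varepsilon$ with probability at least $1/2$, which contradicts the guarantee. Hence

$$S\ge KM\gtrsim\frac{\Delta\omega^2}{\rho\varepsilon^3}\ge\frac\Delta{\rho\varepsilon}.$$

In particular $S\ge2$, so $T\ge\tau S/2$.

### C.2 The term in $\sigma^2/n$

Arjevani et al. [20, Theorem 3] prove the following for $\varepsilon'\le c''\sqrt{L\Delta}$. Any randomized algorithm that achieves $\mathbb E\|\nabla F\|\le\varepsilon'$ on all $L$-smooth functions with gap $\Delta$, using unbiased gradients of variance at most $\sigma^2$, needs $\Omega(L\Delta\sigma^2/\varepsilon'^4)$ queries.

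Take $L=\varepsilon/\rho$ and $\varepsilon'=2\varepsilon$, and give all benign clients the same oracle. Assumption 1 holds, and $\|\nabla F(w)\|\le\|\nabla F(w)\|_\rho+\varepsilon$. The server makes at most $nS+1$ queries, counting its output. So $S\gtrsim\Delta\sigma^2/(n\rho\varepsilon^3)$.

### C.3 The term in $\delta\sigma^2$

Let $a=4\varepsilon$, and on $\mathbb R$ define

$$F_\pm(w)=\frac{aw^2}{4\rho}\pm aw.$$

Both functions have gap $a\rho\le\Delta$ and gradient variation $a/2\le\omega$. At every $w$, at least one has stationarity measure at least $a/2=2\varepsilon$.

We use the contamination argument of [21]. Suppose $S\le\delta\sigma^2/(8a^2)$, and put $p=a^2/\sigma^2$ and $e=\delta/8$. In world $\pm$, benign clients answer

$$\frac{aw}{2\rho}\pm\frac ap\operatorname{Bernoulli}(p).$$

These answers are unbiased for $F_\pm'$ and have variance at most $\sigma^2$.

Let $\Pi_\pm$ be the law of one client's $S$ random terms. Their total variation distance is at most $Sp\le e$. Hence there are laws $\Pi'_\pm$ with

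$$(1-e)\Pi_++e\Pi_+'=(1-e)\Pi_-+e\Pi_-'.$$

Indeed, let $e\Pi'_\pm$ be $(1-e)(\Pi_\mp-\Pi_\pm)_+$ plus a common remainder.

Corrupt each of the first $n-1$ clients independently with probability $e$, and let it use $\Pi'_\pm$. The output then has the same law in both worlds. By Markov's inequality, the total number of Byzantine clients exceeds $b$ with probability at most $en/b=1/8$.

So in one world, with probability at least $3/8$, the instance is admissible and the error is at least $2\varepsilon$. Some admissible instance therefore has expected squared error at least $3\varepsilon^2/2$, a contradiction. Hence $S\gtrsim\delta\sigma^2/\varepsilon^2$.

Together with $T\ge\tau S/2$, the bounds of C.1–C.3 give the claimed bound on $T$.

### C.4 The floor

This is the indistinguishability argument of [3]. Use exact gradients and a round-robin schedule on all $n$ clients. Take disjoint groups $\mathcal G_+$ and $\mathcal G_-$ of size $b$. Clients in $\mathcal G_\pm$ hold $aw^2/(4\rho)\pm(n-b)aw/b$, and all others hold $aw^2/(4\rho)$.

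In world $\pm$, the group $\mathcal G_\mp$ is Byzantine but reports its own gradients faithfully. The benign objective is $F_\pm$, and its heterogeneity is at most $a^2/\delta$. The two transcripts coincide, so one world has expected squared error at least $2\varepsilon^2$. Both worlds are admissible if $16\varepsilon^2\le\delta\zeta^2$. Therefore $\varepsilon^2>\delta\zeta^2/16$. ∎
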